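# A short proof of the interpolation bound for fully-corrective kernel quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully-corrective kernel quadrature rule minimizes the worst-case integration error over nonnegative weights that sum to one. Tsuji and Tanaka proved that, when these weights are positive and the function space contains the constants, a kernel interpolation error $r_k$ on the same nodes yields a Frank–Wolfe gap $O(r_k)$ and an integration error $O(\sqrt{r_k})$. In this paper, we prove their theorem in a few lines by comparison with one explicit rule. The proof needs no first-order optimality condition, no linear system for the optimal weights, and no approximation of the target measure by discrete measures. It also removes the square root: the integration error is $O(r_k)$, and this order is sharp. In addition, we give a one-paragraph proof of their other convergence theorem, the $O(1/k)$ rate of greedy cosine maximization.

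## 1. Introduction

### 1.1 Kernel quadrature

Kernel quadrature replaces an integral $\int_\Omega f\,\mathrm d\mu$ by a finite sum $\sum_i\omega_i f(x_i)$ and judges the result by its worst-case error in a reproducing kernel Hilbert space (RKHS). Kernel herding (Welling, 2009; Chen et al., 2010) produces such rules with nonnegative weights of total mass one. It is an instance of the Frank–Wolfe method (Bach et al., 2012), and its fully-corrective variant re-optimizes all weights over the simplex at each step.

The error of optimized rules has been studied under several constraints. For signed weights that sum to one, Karvonen et al. (2018) proved rates for Gaussian and Sobolev kernels, and Pronzato (2021) gave a closed formula for the error. Hayakawa (2026) analyzed simplex weights on independent random nodes, and Karvonen and Santin (2026) analyzed unconstrained weights on greedily chosen nodes. For an arbitrary fixed set of nodes, Tsuji and Tanaka (2021) bounded the error of the fully-corrective rule in terms of the kernel interpolation error. We refer to their paper as [TT].

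### 1.2 Contributions of this study

Our main subject is Theorem 15 of [TT], the interpolation bound in their Section 4. We also treat their Theorem 13, so that both convergence theorems of that paper are covered. No result of [TT] is used in the proofs.

**Section 3.** Theorem 13 of [TT] concerns a greedy approximation of the negative gradient. The original proof compares it with positive matching pursuit, analyzes that algorithm in two cases, and solves a quadratic recursion. We apply the averaging argument of Maurey (see Pisier, 1981), Jones (1992) and Barron (1993) directly to the greedy step, which gives a telescoping inequality.

**Section 4.** The original proof of Theorem 15 of [TT], the only one we know of, bounds the Frank–Wolfe gap first and deduces the integration error from it. We reverse this order. The integration error is a minimum, so one good competitor bounds it. The gap then follows from the Cauchy–Schwarz inequality.

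In summary:

- We prove Theorem 15 of [TT] under the same hypotheses, with an explicit constant and with $\sqrt{r_k}$ improved to $r_k$ (Theorem 3).
- We prove Theorem 13 of [TT] with an explicit constant that is independent of the current iterate (Theorem 1).
- Under the positivity hypothesis of [TT], we obtain the optimal Sobolev rate, which their Remark 16 notes is beyond the reach of their bound (Corollary 6).

## 2. Mathematical background

### 2.1 Problem setting

Let $\Omega\subset\mathbb R^d$ be compact, let $K$ be a continuous positive definite kernel on $\Omega$ with RKHS $\mathcal H_K$, and let $\mu$ be a Borel probability measure on $\Omega$. Write $K_x=K(x,\cdot)$ and $\kappa=\max_{x\in\Omega}\|K_x\|_K$, so that $|f(x)|\le\kappa\|f\|_K$. Integration against $\mu$ is then a functional of norm at most $\kappa$. Its Riesz representer is the embedding $\mu_K=\int_\Omega K_x\,\mu(\mathrm dx)$:

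$$
\langle f,\mu_K\rangle_K=\int_\Omega f\,\mathrm d\mu\quad(f\in\mathcal H_K),\qquad \|\mu_K\|_K\le\kappa. \tag{2.1}
$$

For nodes $X=\{x_1,\dots,x_k\}\subset\Omega$ and weights $w\in\mathbb R^k$, the worst-case error is

$$
E(w):=\sup_{\|f\|_K\le1}\left|\int_\Omega f\,\mathrm d\mu-\sum_{i=1}^k w_if(x_i)\right|
=\left\|\mu_K-\sum_{i=1}^k w_iK_{x_i}\right\|_K .
$$

It is a convex function of $w$. Weights $\omega$ are called *fully-corrective* if they minimize $E$ over the simplex $\Delta(k)=\{w\in\mathbb R^k\mid w_i\ge0,\ \sum_iw_i=1\}$.

### 2.2 Kernel interpolation

The kernel interpolant $s_{f,X}$ is the orthogonal projection of $f$ onto $\operatorname{span}\{K_{x_1},\dots,K_{x_k}\}$. It agrees with $f$ on $X$. It depends linearly on the values $f(x_i)=\langle f,K_{x_i}\rangle_K$, so

$$
s_{f,X}=\sum_{i=1}^k f(x_i)\,u_i
$$

for functions $u_i\in\mathcal H_K$ that do not depend on $f$.

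## 3. Approximation of negative gradients by greedy cosine maximization

Fix a herding iterate $\nu_t\ne\mu_K$. Let $b=\mu_K-\nu_t$ be the negative gradient and $v_x=K_x-\nu_t$ the vertex directions. Put $\cos(d)=\langle b,d\rangle_K/(\|b\|_K\|d\|_K)$, with $\cos(0)=-1$.

Starting from $d_0=0$, Algorithm 6 of [TT] selects

$$
d_{k+1}\in\operatorname{argmax}\{\cos(d)\mid d=d_k+cv_x,\ c\ge0,\ x\in\Omega\}. \tag{3.1}
$$

It takes $c=1$ in the first step, where the scale does not affect the cosine. As in [TT], the theorem concerns the directions that the algorithm constructs, so the maxima are understood to be attained. Let $P(d)$ be the orthogonal projection of $b$ onto the line $\mathbb Rd$.

**Theorem 1.** *Let $\sigma^2=\int_\Omega\|K_x-\mu_K\|_K^2\,\mu(\mathrm dx)$. Every direction $d_k$ with $k\ge1$ produced by (3.1) satisfies*

$$
\|b-P(d_k)\|_K^2\le\frac{\sigma^2}{k}.
$$

**Proof.** Let $\eta_k=\min_{\lambda\ge0}\|b-\lambda d_k\|_K^2$, attained at $\lambda_k$. The squared distance from $b$ to the ray through $d$ is $\|b\|_K^2(1-\max\{\cos(d),0\}^2)$, so (3.1) minimizes this distance. Hence $\eta_{k+1}\le\|b-ad_k-cv_x\|_K^2$ for all $x\in\Omega$, $c\ge0$ and $a>0$, and by continuity also for $a=0$. Take $a=k\lambda_k/(k+1)$ and $c=1/(k+1)$. Since $b-v_x=\mu_K-K_x$,

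$$
(k+1)^2\eta_{k+1}\le\|k(b-\lambda_kd_k)+(\mu_K-K_x)\|_K^2 .
$$

Integrate over $x$ with respect to $\mu$. The cross term vanishes by (2.1), leaving $(k+1)^2\eta_{k+1}\le k^2\eta_k+\sigma^2$. Summing from $k=0$ gives $k^2\eta_k\le k\sigma^2$, and $\|b-P(d_k)\|_K^2\le\eta_k$ because the line contains the ray. ∎

**Remark 2.** By (2.1), $\sigma^2=\int_\Omega K(x,x)\,\mu(\mathrm dx)-\|\mu_K\|_K^2\le\kappa^2$. For a finite dictionary, (3.1) is essentially the greedy iterative geodesic ascent of Campbell and Broderick (2018). Their analysis also contains an $O(1/k)$ bound, derived from a geodesic alignment estimate and a quadratic recursion.

## 4. Analysis of fully-corrective kernel quadrature rules

### 4.1 Convergence analysis by comparison

The following is the main result. Its hypotheses, and its conclusion (4.3), are exactly those of Theorem 15 of [TT].

**Theorem 3.** *Suppose that the constant function $\mathbf 1$ belongs to $\mathcal H_K$ and that*

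$$
\|f-s_{f,X}\|_\infty\le r_k\|f\|_K\qquad(f\in\mathcal H_K). \tag{4.1}
$$

*Let $\omega$ be fully-corrective weights with $\omega_i>0$ for all $i$, and put $\nu=\sum_i\omega_iK_{x_i}$ and $A=1+\kappa\|\mathbf 1\|_K$. Then*

$$
\|\mu_K-\nu\|_K\le A\,r_k. \tag{4.2}
$$

*In particular, with $C=2\kappa A$,*

$$
\max_{x\in\Omega}\bigl|\langle\mu_K-\nu,\,K_x-\nu\rangle_K\bigr|\le Cr_k
\qquad\text{and}\qquad
\|\mu_K-\nu\|_K\le\sqrt{Cr_k}. \tag{4.3}
$$

**Proof.** For $f\in\mathcal H_K$, put $g=f-f(x_1)\mathbf 1$, so that $\|g\|_K\le A\|f\|_K$. The formula

$$
Q(f):=f(x_1)+\int_\Omega s_{g,X}\,\mathrm d\mu
=f(x_1)+\sum_{i=1}^k\bigl(f(x_i)-f(x_1)\bigr)\int_\Omega u_i\,\mathrm d\mu
$$

defines a quadrature rule on $X$ whose weights $w$, possibly negative, sum to one. By (4.1),

$$
\left|\int_\Omega f\,\mathrm d\mu-Q(f)\right|
=\left|\int_\Omega(g-s_{g,X})\,\mathrm d\mu\right|
\le Ar_k\|f\|_K, \tag{4.4}
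$$

that is, $E(w)\le Ar_k$.

Since every $\omega_i$ is positive, $(1-\varepsilon)\omega+\varepsilon w\in\Delta(k)$ for small $\varepsilon>0$. Minimality and convexity give $E(\omega)\le(1-\varepsilon)E(\omega)+\varepsilon E(w)$. Thus $E(\omega)\le E(w)$, which proves (4.2).

Finally, $\|K_x-\nu\|_K$ and $\|\mu_K-\nu\|_K$ are at most $2\kappa$. Hence both $|\langle\mu_K-\nu,K_x-\nu\rangle_K|$ and $\|\mu_K-\nu\|_K^2$ are at most $2\kappa Ar_k$, which is (4.3). ∎

**Remark 4.** The proof in [TT] has four steps, none of which occurs above:

1. It derives an orthogonality relation at every node by two perturbation arguments.
2. It rewrites these relations as a Gram system, which identifies $\nu$ as the interpolant of $\mu_K-\epsilon(X)\mathbf 1$ for a multiplier $\epsilon(X)$.
3. It bounds that multiplier in order to apply (4.1).
4. It passes from the gap to the error through $\mu_K\in\overline{\operatorname{conv}}\{K_x\mid x\in\Omega\}$, which its appendix proves with the law of large numbers and a density argument.

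The square root appears in the last step.

The ingredients of our proof are standard. Subtracting a constant is a classical way of making a rule exact on constants, and rules with this property are treated by Karvonen et al. (2018, Section 2.3). Pronzato (2021, Section 2) notes that a positive minimizer over the simplex also minimizes over all weights that sum to one. For invertible Gram matrices, a bound of the form (4.2) could also be extracted from his closed formula for the latter minimum. The competitor $Q$ makes it unnecessary to compute that minimum.

### 4.2 Consequences and sharpness

The proof of the main theorem is complete. This subsection records what else the same comparison yields.

**Corollary 5.** *Under the assumptions of Theorem 3,*

$$
\max_{x\in\Omega}\bigl|\langle\mu_K-\nu,K_x-\nu\rangle_K\bigr|\le A^2r_k^2 .
$$

**Proof.** Let $L$ be the affine hull of $K_{x_1},\dots,K_{x_k}$. The convexity step above applies to every $w$ that sums to one, so $\nu$ is the point of $L$ nearest to $\mu_K$. Fix $x\in\Omega$. The construction of $Q$ and the estimate (4.4), with $\delta_x$ in place of $\mu$, give $\nu_x\in L$ with $\|K_x-\nu_x\|_K\le Ar_k$. Since $\mu_K-\nu$ is orthogonal to $\nu_x-\nu$,

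$$
|\langle\mu_K-\nu,K_x-\nu\rangle_K|=|\langle\mu_K-\nu,K_x-\nu_x\rangle_K|\le A^2r_k^2. \qquad ∎
$$

The orthogonality used here is step 1 of [TT]. Using orthogonality to double an order of convergence is familiar from superconvergence theory (Schaback, 1999).

For Sobolev spaces we use a sampling inequality (Arcangéli et al., 2007, Theorem 4.1). Let $\Omega$ be the closure of a bounded connected open set with Lipschitz boundary, let $\beta>d/2$, and let $h=\sup_{x\in\Omega}\min_i\|x-x_i\|_2$. There are $c,h_0>0$, depending only on $\Omega$ and $\beta$, such that if $h\le h_0$ and $u\in W_2^\beta(\Omega)$ vanishes on $X$, then

$$
\|u\|_{L_2}\le ch^{\beta}\|u\|_{W_2^\beta},\qquad
\|u\|_\infty\le ch^{\beta-d/2}\|u\|_{W_2^\beta}. \tag{4.5}
$$

**Corollary 6.** *In this setting, suppose that $\mathcal H_K=W_2^\beta(\Omega)$ with equivalent norms and that $\mu$ has a density $p\in L_2(\Omega)$. If $h\le h_0$ and the fully-corrective weights $\omega$ are all positive, then $E(\omega)\le c'h^\beta$, with $c'$ independent of $X$.*

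**Proof.** In (4.4), the function $u=g-s_{g,X}$ vanishes on $X$ and satisfies $\|u\|_K\le\|g\|_K\le A\|f\|_K$. By (4.5) and the equivalence of norms,

$$
\left|\int_\Omega u\,\mathrm d\mu\right|\le\|p\|_{L_2}\|u\|_{L_2}\le c'h^\beta\|f\|_K .
$$

Therefore $E(\omega)\le E(w)\le c'h^\beta$. ∎

When $h=O(k^{-1/d})$, the rate is $k^{-\beta/d}$, which is optimal for the uniform measure on a cube (Novak, 1988). Remark 16 of [TT] obtains $k^{-\beta/(2d)+1/4}$ for such nodes. For signed weights that sum to one and bounded densities, the rate $k^{-\beta/d}$ was already known (Karvonen et al., 2018, Theorem 2.12). The convexity step is what transfers it to fully-corrective weights.

**Remark 7.** The order in (4.2) cannot be improved in general. Take $\Omega=[0,1]$ and $K(x,y)=1+\min\{x,y\}$, so that $\|f\|_K^2=f(0)^2+\int_0^1f'^2$. Let $X=\{0,1/n,\dots,1\}$ with $n$ odd, and let $\mu$ be the average of Lebesgue measure and $\delta_{1/2}$.

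Interpolation is piecewise linear, and (4.1) holds with $r_k=1/(2\sqrt n)$. The unconstrained optimal weights $\int u_i\,\mathrm d\mu$ are positive and sum to one, so they are fully-corrective. The tent function of height $r_k$ on the middle cell has norm one, vanishes on $X$, and has integral at least $r_k/2$. Hence $E(\omega)\ge r_k/2$.

**Remark 8.** Positivity, which [TT] also assume, is needed for both inequalities in (4.3). Take the same nodes, $\mathcal H_K=W_2^5([0,1])$ and $\mu=\delta_{1/2}$. The function $(x-1/2)^2$ has integral zero and is at least $1/(4n^2)$ on $X$. Thus $E(\omega)^2\ge c''n^{-4}$ for some $c''>0$, whereas (4.5) allows $r_k=O(n^{-9/2})$. The inner product in (4.3) at $x=1/2$ equals $E(\omega)^2$, so neither inequality holds with $C$ independent of $n$.

If some fully-corrective weights vanish, Theorem 3 still applies to the nodes of positive weight, with the interpolation error of that smaller set.

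## 5. Conclusion

Both convergence theorems of Tsuji and Tanaka follow from comparing an optimizer with an explicit competitor. For greedy cosine maximization, the competitor adds a vertex sampled from $\mu$. For fully-corrective quadrature, it is the interpolatory rule, corrected at one node so that it integrates constants exactly. The second comparison also shows that a fully-corrective rule with positive weights converges at least as fast as kernel interpolation on its nodes.

### Future work

- Like the original theorem, Theorem 3 concerns fixed nodes. To deduce from it a rate for fully-corrective kernel herding, one would need to bound the interpolation error of the nodes that the algorithm keeps active.
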